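# LEAST SQUARES IS LOCALLY MINIMAX UP TO LOGARITHMS IN TOTALLY POSITIVE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The local benchmark of Cai and Low measures how hard it is to estimate the value of one particular function. We consider fixed design Gaussian regression models generated by a totally positive kernel, with interval constraints on the coefficients or with a nonnegative mixing measure. In every such model, least squares based on $n$ observations attains the benchmark at every function and every point, within a factor $C\log^2(n+1)$. The constant is absolute: it does not depend on the kernel, the design or the number of coefficients. The models include convex functions, $k$-monotone functions of every order, completely monotone functions and mixtures of exponential family kernels.

For finitely many coefficients we also obtain adaptive confidence intervals and a stability inequality for separable convex penalties. If the kernel is only assumed nonnegative, every estimator can miss the benchmark by a factor of order $\sqrt n$.

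*Key words and phrases:* Adaptive estimation, least squares, local modulus of continuity, mixture model, shape constrained inference, total positivity.

## 1. Introduction

Least squares is the standard method for shape constrained regression. Its global error has a general theory: Chatterjee (2014) characterized it for an arbitrary convex constraint, and Shang (2026) gave explicit rates at individual signals for several constraints.

Its error at a point has been studied one model at a time. Cator (2011) proved local optimality for monotone functions, where an explicit formula for the estimator is available. Groeneboom, Jongbloed, and Wellner (2001) treated convex functions with positive curvature, Chen and Wellner (2016) treated linear ones, and Schmidt-Hieber and Zamolodtchikov (2024) treated Lipschitz constraints. For $k$-monotone densities, the theory of Balabdaoui and Wellner (2007) was made conditional on a conjecture about spline interpolation.

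Cai and Low (2015) proposed a non-asymptotic benchmark attached to each individual function. For convex functions in white noise they attained it, up to a constant, with a specially designed local average. They expected the framework to apply to other shape constraints, and they named the evaluation of least squares against it as a major aim. The present paper addresses both questions. Up to logarithms, total positivity of the model is enough for the benchmark to be attainable, and least squares attains it.

### 1.1. Local framework

We observe

$$Y_i=f(t_i)+\sigma Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $t_1\le\dots\le t_n$ are fixed, the $Z_i$ are independent standard normal, and $f$ lies in a convex class $\mathcal F$. The target $Tf$ is a fixed linear combination of values $f(t'_1),\dots,f(t'_p)$. These points need not be design points. The main case is $p=1$, while larger $p$ allows contrasts and divided differences.

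The benchmark is the risk against the hardest single alternative,

$$R(f)=\sup_{g\in\mathcal F}\ \inf_{\hat T}\ \max\{E_f(\hat T-Tf)^2,\ E_g(\hat T-Tg)^2\}. \tag{1.2}$$

With $\|g\|^2=\sum_i g(t_i)^2$, define the one-sided local moduli

$$\omega_\pm(\epsilon,f)=\sup\{\pm(Tg-Tf): g\in\mathcal F,\ \|g-f\|\le\epsilon\},$$

and put $\omega=\max(\omega_+,\omega_-)$. Convexity gives $\omega_\pm(a\epsilon,f)\le a\,\omega_\pm(\epsilon,f)$ for $a\ge1$. Moreover

$$\tfrac19\,\omega^2(2\sigma,f)\le R(f)\le\omega^2(\sigma,f). \tag{1.3}$$

The lower bound is that of Cai and Low (2015, Theorem 1), whose proof involves only two Gaussian distributions. For the upper bound, let $\|g-f\|=a\sigma$, choose between $f$ and $g$ by likelihood, and use $\max(1,a^2)P(Z_1>a/2)\le1$.

### 1.2. Totally positive models

A matrix is called *totally positive* if all its minors are nonnegative. A Borel kernel $\Phi(t,s)$, defined on a product of two subsets of the line, is totally positive if every matrix $(\Phi(t_i,s_j))$ with increasing arguments is. See Karlin (1968). For such a kernel we consider two kinds of class.

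**Model A.** $\mathcal F$ consists of the functions $\sum_{j=1}^M x_j\Phi(\cdot,s_j)$, where $s_1<\dots<s_M$ are fixed and each $x_j$ ranges over a given nonempty closed interval, possibly unbounded.

**Model B.** $\mathcal F$ consists of the functions $\int\Phi(\cdot,s)\,\mu(ds)$, where $\mu$ is any nonnegative measure for which the integrals at the design and target points are finite.

No assumption is made on smoothness, spacing, conditioning or identifiability.

### 1.3. Organization of the paper

Section 2 gives the risk bound, examples, and a counterexample without total positivity. Section 3 presents the stability inequality behind the risk bound. Section 4 treats confidence intervals, and Section 5 discusses limitations. Proofs are in Section 6. Throughout, $C$ denotes an absolute constant whose value may change.

## 2. Local Risk of Least Squares

### 2.1. Attaining the benchmark

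Write $\mathrm{RSS}(g)=\sum_i(Y_i-g(t_i))^2$. For a sufficiently large absolute constant $C_0$, set

$$q_z=\sigma^2\{C_0\,p^2\log^2(n+p)+2z\},\qquad z\ge0.$$

A least squares fit need not be unique, and in Model B it need not exist. We therefore treat all approximate minimizers together.

**Theorem 1.** *In Model A or B, let $f\in\mathcal F$ and $z>0$. With probability at least $1-e^{-z}$, every $g\in\mathcal F$ with $\mathrm{RSS}(g)\le\inf_{\mathcal F}\mathrm{RSS}+q_z$ satisfies*

$$Tg-Tf\le3\,\omega_+(\sqrt{q_z},f). \tag{2.1}$$

*The same statement holds for $Tf-Tg$ with $\omega_-$. Consequently, any estimator $\hat f\in\mathcal F$ with $\mathrm{RSS}(\hat f)\le\inf_{\mathcal F}\mathrm{RSS}+q_0$ satisfies, for all $f\in\mathcal F$,*

$$E(T\hat f-Tf)^2\le C\,\omega^2\big(\sigma p\log(n+p),f\big)\le C\,p^2\log^2(n+p)\,R(f). \tag{2.2}$$

Each direction of error is controlled by its own modulus, which matters near a boundary. By a union bound, error bounds of the same order hold with high probability at all design points simultaneously. Thus one fit, which belongs to $\mathcal F$ and needs no tuning, is nearly optimal at every design point.

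### 2.2. Examples

**Example 1.** On any distinct design points, consider the functions whose divided differences of order $k$ are nonnegative. The cases $k=1$ and $k=2$ are monotone and convex regression. Take as coefficients $f[t_1],\dots,f[t_1,\dots,t_k]$, which are unrestricted, followed by the consecutive divided differences of order $k$. The values of $f$ are recovered by $k$ rounds of partial summation with positive weights. Each round is totally positive, so this is Model A. Hence (2.2) holds at the design points uniformly in $k$ and in the design.

For an explicit rate, let $t_i=i/n$ and $\sigma=1$, and suppose $f^{(k)}$ is bounded near an interior target point. If $h=g-f$, the local $k$th differences of $h$ with step $a/n$ are at least $-O((a/n)^k)$. Place the target first at the last node and then at the next to last, and average over $1\le a\le b$. For $b=o(n)$ this gives

$$\omega(\epsilon,f)=O\big(\epsilon b^{-1/2}+(b/n)^k\big).$$

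The risk is therefore $O\big((n^{-1}\log^2n)^{2k/(2k+1)}\big)$, however $f$ behaves elsewhere.

**Example 2.** The kernel $e^{st}$ is totally positive, and it remains so after multiplication by nonnegative functions of $s$ and of $t$. Model B therefore includes regression functions that are mixtures from any one-parameter exponential family, such as Gaussian blurs of nonnegative measures on the whole line. Reversing the order of $s$ gives the completely monotone functions $\int e^{-st}\mu(ds)$. The kernel $1/(s+t)$, for $s,t>0$, gives Stieltjes transforms. The target may lie outside the range of the design, so extrapolation is included.

### 2.3. Without total positivity

Nonnegativity of the kernel and of the coefficients is not enough, for any estimator.

**Proposition 1.** *For every odd $n\ge3$ there is a class as in Model A, with nonnegative coefficients and a kernel that is only nonnegative, and a point evaluation $T$, such that for $\sigma=1$,*

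$$\inf_{\hat T}\sup_{f\in\mathcal F}\frac{E(\hat T-Tf)^2}{R(f)}\ge\frac{\sqrt n}{C}.$$

## 3. Analysis of Tilted Least Squares

Let $A=(\Phi(t_i,s_j))$ be the $n\times M$ design matrix, with $\Phi$ totally positive, and put $c_l=(\Phi(t'_l,s_j))_{j\le M}$. The target is $c^\top x$ for some $c$ in the span of $c_1,\dots,c_p$. For proper closed convex functions $\psi_j$, define

$$Q_\lambda(x;Y)=\tfrac12\|Y-Ax\|^2+\sum_{j=1}^M\psi_j(x_j)-\lambda\,c^\top x .$$

Indicator functions of intervals give Model A. Absolute values, in the setting of Example 1, give trend filtering (Tibshirani (2014)).

Increasing the tilt $\lambda$ cannot decrease the fitted value of the target. The next theorem says that noise can violate this ordering only slightly. The model may be misspecified.

**Theorem 2.** *Let $Y=\vartheta+\sigma Z$ with $\vartheta\in\mathbb R^n$ arbitrary. Fix real $\lambda,\lambda'$ and $z>0$, and let $x^*$ minimize $Q_\lambda(\cdot\,;\vartheta)$. With probability at least $1-e^{-z}$, for all $x\in\mathbb R^M$,*

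$$(\lambda-\lambda')\,c^\top(x-x^*)\le q_z+2\{Q_{\lambda'}(x;Y)-\inf Q_{\lambda'}(\cdot\,;Y)\}. \tag{3.1}$$

For an arbitrary design, (3.1) holds with $\sigma^2\|Z\|^2$ in place of $q_z$. Total positivity replaces the dimension $n$ by $p^2\log^2(n+p)$.

The source of this gain is an inequality for ridge regression. For a positive semidefinite matrix $G$, put

$$K=(I+G)^{-1},\qquad \tau_j=(K-K^2)_{jj}\in[0,\tfrac14],\qquad \tau(J)=\sum_{j\in J}\tau_j. \tag{3.2}$$

When $G=A^\top A$, the number $\tau_j$ is the variance of the $j$th ridge coefficient under unit noise.

**Lemma 1.** *If $G$ is symmetric and totally positive, then for $j<l$,*

$$|K_{jl}|\le5\sqrt{(1-K_{jj})(1-K_{ll})}\,\exp\Big(-2\sum_{j<i<l}\tau_i\Big).$$

So a stretch of coefficients that picks up much noise also separates the coefficients on its two sides. Known decay estimates for inverses use band structure and conditioning (Demko, Moss, and Smith (1984)) or splines of a fixed order (Shadrin (2001)). Lemma 1 needs neither. The change of signs in its proof is the Jordan–Wigner device familiar from Lieb, Schultz, and Mattis (1961).

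We transfer Lemma 1 to the nonlinear estimator by comparing two independent fits. Suppose that $\psi_1,\dots,\psi_M$ are strongly convex and that $\psi_0$ is convex with a Lipschitz derivative. Let $x(\zeta)$ minimize

$$Q_0(x;\vartheta+\zeta)+\psi_0(c^\top x),$$

and put $x_0(\zeta)=c^\top x(\zeta)$ and $y_0(\zeta)=\psi_0'(x_0(\zeta))$.

**Proposition 2.** *With probability at least $3/4$,*

$$\{x_0(Z)-x_0(0)\}\{y_0(Z)-y_0(0)\}\le Cp^2\log^2(n+p).$$

Theorem 2 follows from a suitable choice of $\psi_0$ and Gaussian concentration.

## 4. Confidence Intervals

The spread of the approximate minimizers estimates the local modulus. Suppose $\sigma$ is known. Let $\hat f$ be a least squares fit and let $\hat\ell$ be the length of the interval

$$\{Tg: g\in\mathcal F,\ \mathrm{RSS}(g)\le\mathrm{RSS}(\hat f)+q_z\}.$$

**Theorem 3.** *In Model A, suppose that $w=\omega(\sqrt{q_z},f)$ is positive and finite. With probability at least $1-4e^{-z}$,*

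$$w/16\le\hat\ell\le6w\qquad\text{and}\qquad|T\hat f-Tf|\le48\,\hat\ell .$$

Hence $T\hat f\pm48\hat\ell$ is a confidence interval whose length follows the local modulus of the individual function. This modulus is also the benchmark for interval length in Cai, Low, and Xia (2013).

## 5. Discussion

We do not know whether the logarithms in (2.2) can be removed. For convex functions in white noise, the estimator of Cai and Low (2015) has no such loss. In our proof one logarithm comes from summing the entrywise bound of Lemma 1, and the other from a Gaussian maximum. The constants have not been optimized, so Theorem 3 is not yet a practical calibration.

The results concern Gaussian regression and finite combinations of values of $f$. They do not cover maximum likelihood for mixture densities, or functionals such as the distribution function of $\mu$.

## 6. Proofs

Put $r=n+p+1$, $L=\log r$, $V=18L$ and $\epsilon_0=r^{-4}$.

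### 6.1. Preparatory technical results

In Sections 6.1–6.3 we assume $c\ne0$. We delete any index $j$ at which the column of $A$ and all the $c_l$ vanish, since it plays no role.

Let $G=A^\top A$. By the Cauchy–Binet formula, $G+t\sum_lc_lc_l^\top$ is totally positive for every $t\ge0$. This remains true when the columns are multiplied by positive numbers.

With $K$ and $\tau$ as in (3.2), let $P$ be the orthogonal projection onto the span of the vectors $K^{1/2}c_l$. Set

$$H=K^{1/2}PK^{1/2},\qquad K_\infty=K-H=\lim_{t\to\infty}\Big(I+G+t\sum_lc_lc_l^\top\Big)^{-1},$$

$$v=c^\top Kc,\qquad\gamma=Kc/\sqrt v,\qquad\nu_j^2=1-(K_\infty)_{jj},\qquad\alpha_j^2=\tau_j+\gamma_j^2+\nu_j^2/r,$$

where $\nu_j,\alpha_j>0$. Then $\|\gamma\|\le1$ and $\tau_j\le1-K_{jj}\le\nu_j^2$. Since $I-K_\infty$ has rank at most $r$, we also have $\sum_j\nu_j^2\le r$. Hence, for every set $J$,

$$\sum_{j\in J}\alpha_j^2\le\tau(J)+2\le r+2. \tag{6.1}$$

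Define a pseudometric on the indices by $\operatorname{dist}(j,l)=\sum_{j<i\le l}\tau_i$ for $j\le l$.

The first lemma locates the target among the coefficients.

**Lemma 2.** *The set $\{j:|\gamma_j|>\epsilon_0\nu_j/2\}$ is covered by at most $p$ balls of radius $C(p+L)$.*

The second describes the effect of rescaling the columns.

**Lemma 3.** *Let $D=\operatorname{diag}(d_j)$ with $d_j>0$, and let $\delta_j=d_j+d_j^{-1}-2$. Define $K^D$ and $\tau^D$ from $D^{-1/2}GD^{-1/2}$ as in (3.2). For every set $J$,*

$$\sqrt{\tau^D(J)}\ge\sqrt{\tau(J)}-\tfrac12\Big(\sum_i\tau_i\delta_i\Big)^{1/2}. \tag{6.2}$$

*If $d_j=1$, then*

$$1-K^D_{jj}\le\Big(2+\sum_i\nu_i^2\delta_i\Big)\nu_j^2. \tag{6.3}$$

For $\zeta\in\mathbb R^n$ and $u=KA^\top\zeta$, define the seminorm

$$\eta(\zeta)=\max\Big\{\max_j|u_j|/\alpha_j,\ |c^\top u|/\sqrt v\Big\}.$$

**Lemma 4.** $E\eta(Z)\le C\sqrt L$.

The last lemma is a local energy inequality, in the spirit of Caccioppoli's inequality for elliptic equations. Its right side involves only weighted sums of absolute values.

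**Lemma 5.** *Let $x,y\in\mathbb R^M$, $y_0\in\mathbb R$ and $x_0=c^\top x$ satisfy*

$$Gx+y+y_0c=A^\top\zeta,\qquad x_jy_j\ge0\quad(0\le j\le M). \tag{6.4}$$

*Let $\eta\ge\eta(\zeta)$ and $w_j\ge|x_j|+|y_j|+2\eta\alpha_j$. Put $S(J)=\sum_{j\in J}\alpha_jw_j$ and $\bar S=S(\{1,\dots,M\})$. Partition $\{1,\dots,M\}$ into $J_0,J_1,J_2$ so that $\operatorname{dist}(j,l)>V$ for $j\in J_0$, $l\in J_2$, and $|\gamma_j|\le\epsilon_0\nu_j$ for $j\notin J_0$. Then*

$$x_0y_0+\sum_{j\in J_0}x_jy_j\le\frac{S(J_1)^2}{V}+2\eta S(J_0\cup J_1)+C\eta^2+\frac{CL}{r^2}\bar S^2 .$$

### 6.2. Proofs of the lemmas

#### 6.2.1. Proof of Lemma 1

Let $J=\{j+1,\dots,l-1\}$ and $b=\sqrt{(1-K_{jj})(1-K_{ll})}$. Since $0\preceq I-K\preceq I$, both $|K_{jl}|$ and $\|K_{jJ}\|\,\|K_{Jl}\|$ are at most $b$. In particular we may assume $J$ is nonempty.

For a diagonal matrix $D$, expansion of a cofactor in the diagonal entries gives

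$$\operatorname{adj}(D+G)_{jl}=-\sum_{S\subset\{1,\dots,M\}\setminus\{j,l\}}(-1)^{|S\cap J|}\det G_{S\cup\{j\},\,S\cup\{l\}}\prod_{i\notin S\cup\{j,l\}}d_i .$$

All these minors are nonnegative. If $d_i=-1$ on $J$ and $d_i=1$ elsewhere, all terms have the same sign. For this $D$, therefore,

$$|K_{jl}|\le|\operatorname{adj}(D+G)_{jl}|\,/\det(I+G).$$

Put $N=I-2K_{JJ}$. The Woodbury formula, extended by continuity to singular $N$, gives

$$\frac{\operatorname{adj}(D+G)_{jl}}{\det(I+G)}=K_{jl}\det N+2K_{jJ}\operatorname{adj}(N)K_{Jl}.$$

The eigenvalues $\theta_i$ of $K_{JJ}$ lie in $[0,1]$ and satisfy

$$|1-2\theta_i|\le e^{-2\theta_i(1-\theta_i)},\qquad\sum_i\theta_i(1-\theta_i)=\operatorname{tr}K_{JJ}-\operatorname{tr}(K_{JJ})^2\ge\tau(J).$$

Thus $|\det N|\le e^{-2\tau(J)}$ and $\|\operatorname{adj}N\|\le e^{1/2-2\tau(J)}$. The lemma follows because $1+2\sqrt e<5$. ∎

#### 6.2.2. Proof of Lemma 2

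The matrix $H$ has rank at most $p$, and $\gamma\gamma^\top\preceq H\preceq I$. Hence

$$(K-K^2)-(K_\infty-K_\infty^2)=(I-K)H-HK_\infty$$

has trace norm at most $2p$. Replacing $K$ by $K_\infty$ therefore changes each $\tau(J)$ by at most $2p$. Lemma 1 applies to $K$ and, by a limit, to $K_\infty$. For $j\ne l$ it gives

$$|H_{jl}|\le10\,\nu_j\nu_l\exp\{4p+\tfrac12-2\operatorname{dist}(j,l)\}.$$

On the set in the lemma, $H_{jj}/\nu_j^2>\epsilon_0^2/4$. Suppose it contained $p+1$ indices at mutual distances above $C(p+L)$, with $C$ large. The corresponding submatrix of $(H_{jl}/\nu_j\nu_l)$ would be strictly diagonally dominant, and so of rank $p+1$. This is impossible, so a maximal separated subset supplies at most $p$ centers. ∎

#### 6.2.3. Proof of Lemma 3

Let $u=KA^\top Z$ and $u^D=K^DD^{-1/2}A^\top Z$. Their coordinates have variances $\tau_j$ and $\tau_j^D$. Substituting $A^\top Z=(I+G)u$ gives

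$$u^D=\tfrac12(D^{1/2}+D^{-1/2})u+(\tfrac12I-K^D)(D^{1/2}-D^{-1/2})u .$$

The diagonal factor in the first term has entries at least one, and $\|\frac12I-K^D\|\le\frac12$. The triangle inequality in $L_2$ yields (6.2).

Let $A_i$ be the $i$th column of $A$, so that $1-K_{ii}=A_i^\top(I+AA^\top)^{-1}A_i$. If $h^\top(I+AA^\top)h=1$, then $(A_i^\top h)^2\le\nu_i^2$. Since $d_i\le2+\delta_i$,

$$h^\top(I+ADA^\top)h\le2+\sum_i\nu_i^2\delta_i .$$

By Cauchy–Schwarz, the left side times $h^\top(I+AD^{-1}A^\top)h$ is at least one. Hence

$$(I+AD^{-1}A^\top)^{-1}\preceq\Big(2+\sum_i\nu_i^2\delta_i\Big)(I+AA^\top)^{-1}.$$

Evaluating both quadratic forms at $A_j$ gives (6.3). ∎

#### 6.2.4. Proof of Lemma 4

A totally positive matrix does not increase the number of sign changes of a vector (Karlin (1968, Chapter 5)). So $u=A^\top(I+AA^\top)^{-1}Z$ has at most $n-1$ sign changes.

Discard the coordinates with $\tau_j=0$ and standardize the others. Two consecutive standardized coordinates have opposite signs with probability equal to their angle in $L_2$ divided by $\pi$. The angles therefore sum to at most $\pi n$, and these variables are covered by $1+\pi n/a$ balls of radius $a$ in $L_2$. Dudley's entropy bound gives $E\max_j|u_j|/\sqrt{\tau_j}\le C\sqrt L$. Finally, $\operatorname{Var}(c^\top u)=c^\top(K-K^2)c\le v$. ∎

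#### 6.2.5. Proof of Lemma 5

By continuity, assume all $w_j>0$. Put $u=KA^\top\zeta$, $\tilde x=x-u$ and $\tilde y=y-u$. Then

$$G\tilde x+\tilde y+y_0c=0,\qquad|\tilde x_j|+|\tilde y_j|\le w_j.$$

We first rescale the columns in $J_1$. Let $\Lambda=S(J_1)/V$ and

$$d_j=\frac{|\tilde y_j|+\Lambda\alpha_j}{|\tilde x_j|+\Lambda\alpha_j}\quad(j\in J_1),\qquad d_j=1\quad(j\notin J_1).$$

On $J_1$ we have $\delta_j\le w_j/(\Lambda\alpha_j)$, so $\sum_j\alpha_j^2\delta_j\le V$. In particular $\sum\tau_j\delta_j\le V$ and $\sum\nu_j^2\delta_j\le rV$.

By (6.2), the indices strictly between any $j\in J_0$ and $l\in J_2$ have $\tau^D$-mass at least $(\sqrt{V-1/4}-\sqrt V/2)^2\ge V/9$. By (6.3), $1-K^D_{jj}\le2rV\nu_j^2$ off $J_1$. Lemma 1 now gives

$$|K^D_{jl}|\le10Vr^{-3}\nu_j\nu_l,\qquad j\in J_0,\ l\in J_2. \tag{6.5}$$

Next we remove the influence of $J_2$. Let $g$ equal $x-y$ on $J_2$ and zero elsewhere. Put

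$$x'=(D+G)^{-1}g=D^{-1/2}K^Dg,\qquad y'=Dx'-g=-Gx',$$

and set $\bar x=\tilde x-x'$, $\bar y=\tilde y-y'$. Then $G\bar x+\bar y+y_0c=0$, and so

$$y_0c^\top\bar x+\sum_{j=1}^M\bar x_j\bar y_j\le0. \tag{6.6}$$

We bound the terms of (6.6) from below, using $\sum_j\nu_jw_j\le\sqrt r\,\bar S$.

*The set $J_2$.* Here $\bar x_j=\bar y_j$, so the terms are nonnegative.

*The set $J_1$.* Here $d_jx_j'=y_j'$, and therefore

$$-4\bar x_j\bar y_j\le\frac{(d_j\bar x_j-\bar y_j)^2}{d_j}=\frac{(d_j\tilde x_j-\tilde y_j)^2}{d_j}=\Lambda^2\alpha_j^2\delta_j+4(\tilde x_j\tilde y_j)_- .$$

Since $x_jy_j\ge0$, we have $(\tilde x_j\tilde y_j)_-\le\eta\alpha_jw_j$. Thus

$$\sum_{J_1}\bar x_j\bar y_j\ge-\frac{S(J_1)^2}{4V}-\eta S(J_1).$$

*The set $J_0$.* Here $x_j'=y_j'$, so $\bar x_j\bar y_j\ge x_jy_j-|u_j+x_j'|w_j$. By (6.5),

$$\sum_{J_0}\bar x_j\bar y_j\ge\sum_{J_0}x_jy_j-\eta S(J_0)-10Vr^{-2}\bar S^2 .$$

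*The target.* We have $y_0c^\top\bar x=x_0y_0-y_0c^\top(u+x')$. Equation (6.4) gives

$$x_0+vy_0=\sqrt v\,\gamma^\top(x-y)+c^\top u.$$

Since $x_0y_0\ge0$, it follows that

$$\sqrt v\,|y_0|\le\eta+\sum_j|\gamma_j|w_j\le\eta+\min\{\bar S,\ S(J_0)+\epsilon_0\sqrt r\,\bar S\}.$$

Also $c^\top x'=\sqrt v\,\gamma^\top\{g+(I-D)x'\}$, and the vector in braces vanishes on $J_0$. Each column $l\in J_2$ of $K^D$, restricted to $J_1$, has squared norm at most $1-K^D_{ll}$. So $\|(K^Dg)_{J_1}\|\le\sqrt{2rV}\sqrt r\,\bar S$. Cauchy–Schwarz then gives

$$\frac{|c^\top x'|}{\sqrt v}\le\epsilon_0\sqrt r\,\bar S+\epsilon_0\Big(\sum_j\nu_j^2\delta_j\Big)^{1/2}\|(K^Dg)_{J_1}\|\le\frac{CL}{r^2}\bar S .$$

Together with $|c^\top u|\le\eta\sqrt v$, these bounds yield

$$y_0c^\top\bar x\ge x_0y_0-\eta S(J_0)-C\eta^2-CLr^{-2}\bar S^2 .$$

Inserting the four bounds in (6.6) proves the lemma. ∎

### 6.3. Proof of Proposition 2

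The optimality condition is

$$y(\zeta):=A^\top\{\vartheta+\zeta-Ax(\zeta)\}-y_0(\zeta)c,\qquad y_j(\zeta)\in\partial\psi_j(x_j(\zeta)).$$

By strong convexity, all $x_j$ and $y_j$ are Lipschitz in $\zeta$. The difference between the solutions at $\zeta$ and $\zeta'$ satisfies (6.4) with noise $\zeta-\zeta'$. Write

$$e_j(\zeta,\zeta')=\{x_j(\zeta)-x_j(\zeta')\}\{y_j(\zeta)-y_j(\zeta')\}\ge0,\qquad0\le j\le M.$$

Taking the inner product of (6.4) with the difference of the $x$'s shows that $\sum_je_j(\zeta,\zeta')\le\|\zeta-\zeta'\|^2/4$.

Fix an integer $m\ge p$ and a number $B\ge16$, both to be chosen below.

**Step 1. Choice of scaling.** Let $\mathcal P$ be the set of laws of $(Z,s)$ on $\mathbb R^n\times[0,1]$ under which $Z$ is standard normal. This set is convex and weakly compact. Given $\Pi\in\mathcal P$, let $U$ equal $sZ$ or $0$ according to an independent fair coin. Let $U'$ be an independent copy of $U$.

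The variables $x_j(U)$ and $y_j(U)$ are comonotone. If $F_1$ and $F_2$ are their distribution functions, Hoeffding's covariance identity gives

$$Ee_j(U,U')=2\iint\{\min(F_1,F_2)-F_1F_2\}\ge2\int F_1(1-F_1)\int F_2(1-F_2).$$

Equivalently,

$$E|x_j(U)-x_j(U')|\ E|y_j(U)-y_j(U')|\le2Ee_j(U,U').$$

For $j\ge1$, let $a_j$ and $a_j'$ be the two expectations on the left, each increased by a fixed $\iota>0$. Put $\beta_j=(a_ja_j')^{1/2}$. The expectations are bounded over $\mathcal P$, so $\iota$ can be chosen such that, for every $\Pi$,

$$\beta_j^2\le2Ee_j(U,U')+1/M,\qquad\text{and hence}\quad\sum_j\beta_j^2\le r. \tag{6.7}$$

Multiply the $j$th column of $A$, the $j$th entries of $c$ and the $c_l$, and $y_j$ by $(a_j/a_j')^{1/2}$. Divide $x_j$ by the same number. This preserves (6.4), total positivity and every $e_j$. From now on all quantities of Section 6.1 refer to this scaling, and they are continuous in $\Pi$.

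Define

$$w_j(\zeta)=|x_j(\zeta)-x_j(0)|+|y_j(\zeta)-y_j(0)|+2\alpha_j\eta(\zeta).$$

Since $P(U'=0)\ge1/2$ and $\eta(U)\le\eta(Z)$, Lemma 4 gives

$$Ew_j(U)\le4\beta_j+C\alpha_j\sqrt L. \tag{6.8}$$

**Step 2. A localized energy.** Let $\chi(a)=(\epsilon_0-a)_+/(2a-\epsilon_0)_+$, a continuous function with values in $[0,\infty]$. Set

$$\rho_j=\min_l\{\operatorname{dist}(j,l)+\chi(|\gamma_l|/\nu_l)\}.$$

Either $\rho$ is identically infinite or it is 1-Lipschitz. It vanishes wherever $|\gamma_j|\ge\epsilon_0\nu_j$. By Lemma 2 and (6.1),

$$\sum_{\rho_j\le t}\alpha_j^2\le Cpt\qquad\text{for }t\ge pL. \tag{6.9}$$

Define

$$X(\zeta,\zeta')=e_0(\zeta,\zeta')+\sum_{j=1}^M\Big(1+\frac{\rho_j}{mV}\Big)^{-2}e_j(\zeta,\zeta'),$$

and put $\bar X(\zeta)=EX(\zeta,U')$ and $\kappa=E\bar X(U)$. Because $\|U'\|$ is dominated by the norm of a standard normal vector, $\bar X(\zeta)$ is jointly continuous in $(\Pi,\zeta)$.

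**Step 3. Choice of $\Pi$.** We shrink the noise when it would produce a large energy. Let $\mathcal E_\Pi$ be the set of pairs $(\zeta,s)$ satisfying at least one of the following:

- $\bar X(s\zeta)=B$;
- $s=1$ and $\bar X(\zeta)\le B$;
- $s=0$ and $\bar X(0)\ge B$.

By the intermediate value theorem, each $\zeta$ has an admissible $s$. The smallest one is a measurable function of $\zeta$. So the correspondence

$$\Pi\mapsto\{\Pi'\in\mathcal P:\Pi'(\mathcal E_\Pi)=1\}$$

has nonempty convex values. The set $\{(\Pi,\zeta,s):(\zeta,s)\in\mathcal E_\Pi\}$ is closed, so the portmanteau theorem shows that the correspondence has a closed graph. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg (1952)).

Take $\Pi$ to be a fixed point. Since $\bar X(0)\le2\kappa$,

$$\bar X(U)\le\max(B,2\kappa)\quad\text{almost surely}. \tag{6.10}$$

**Step 4. We show that $\kappa\le B/16$.** Suppose instead that $\kappa>B/16$. For $i\ge0$, put $b_i=2^imV$ and

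$$S_i(\zeta)=\sum_{\rho_j\le2b_i}\alpha_jw_j(\zeta),\qquad\bar S(\zeta)=\sum_j\alpha_jw_j(\zeta).$$

We apply Lemma 5 to the difference of the solutions at $U$ and $U'$. In this application, $w_j$, $\eta$, $S_i$ and $\bar S$ stand for the sums of their values at $U$ and $U'$.

Split $(b_i,2b_i]$ into $2^im$ intervals of length $V$. For one of them, say $(t,t+V]$, the set $J_1=\{j:t<\rho_j\le t+V\}$ satisfies $S(J_1)\le S_i/(2^im)$. Take $J_0=\{j:\rho_j\le t\}$. Lemma 5 gives

$$X_i:=e_0+\sum_{\rho_j\le b_i}e_j\le\frac{S_i^2}{4^im^2V}+2\eta S_i+C\eta^2+\frac{CL}{r^2}\bar S^2 .$$

With $h_i=2^{3i/4}m\sqrt V$, the first two terms are at most $(S_i/h_i+h_i\eta)^2$. Since $X(U,U')\le4\sum_i4^{-i}X_i$, it follows that

$$\sqrt{X(U,U')}\le F(U)+F(U'),$$

where

$$F(\zeta)=C\Big\{\frac1{m\sqrt V}\sum_{i\ge0}2^{-7i/4}S_i(\zeta)+m\sqrt V\,\eta(\zeta)+\frac{\sqrt L}{r}\bar S(\zeta)\Big\}.$$

By (6.7) and $\kappa\ge1$, we have $\sum_{\rho_j\le2b_i}\beta_j^2\le C4^i\kappa$. Then (6.1), (6.7)–(6.9) and Cauchy–Schwarz give

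$$ES_i(U)\le C2^{3i/2}\sqrt{pmV\kappa}+C2^ipmV\sqrt L,\qquad E\bar S(U)\le Cr\sqrt L .$$

Summing over $i$, we obtain an absolute constant $C_1\ge1$, not depending on $m$ or $B$, such that

$$EF(U)\le C_1\big(\sqrt{p\kappa/m}+mL\big). \tag{6.11}$$

If $F(U)$ and $F(U')$ are both at most $\sqrt\kappa/4$, then $X(U,U')\le\kappa/4$. By (6.10), $\bar X(U)\le16\kappa$. Markov's inequality therefore gives

$$\kappa\le\frac\kappa4+2E\big[\bar X(U);\ F(U)>\sqrt\kappa/4\big]\le\frac\kappa4+128\sqrt\kappa\,EF(U).$$

So $\sqrt\kappa\le200\,EF(U)$. Choose $m=\lceil(400C_1)^2p\rceil$. Then (6.11) yields $\sqrt\kappa\le400C_1mL$. With $B=16(400C_1mL)^2$, this contradicts $\kappa>B/16$.

**Step 5. Conclusion.** Now $\bar X(0)<B$, so $s<1$ forces $\bar X(sZ)=B$. Hence $P(s<1)\le2\kappa/B\le1/8$.

With probability $1/2$, exactly one of the two coins selects zero. So $Ee_0(sZ,0)\le2\kappa$, and $P\{e_0(sZ,0)>B\}\le1/8$. Therefore $P\{e_0(Z,0)>B\}\le1/4$. Since $B\le Cp^2\log^2(n+p)$, the proposition follows. ∎

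### 6.4. Proof of Theorem 2

The cases $c=0$ and $\lambda=\lambda'$ are trivial. By scaling and a change of sign, assume $\sigma=1$ and $a=(\lambda-\lambda')/2>0$. Put $\lambda''=\lambda-a$, and let $B\ge1$ be the bound in Proposition 2.

For $\delta>0$, let $x^\delta(\zeta)$ minimize

$$Q_{\lambda''}(x;\vartheta+\zeta)+\tfrac\delta2\|x-x^*\|^2.$$

Apply Proposition 2 to the penalties $\psi_j(x_j)+\delta(x_j-x_j^*)^2/2$. Take $\psi_0'$ equal to $-\lambda$ to the left of $c^\top x^*$, equal to $-\lambda''$ to the right of $c^\top x^*+1/a$, and linear in between. Then $x(0)=x^*$.

If $a\,c^\top(x^\delta(\zeta)-x^*)>B$, the optimality conditions show that $x(\zeta)=x^\delta(\zeta)$ and $e_0(\zeta,0)>B$. Hence the closed set

$$\mathcal D_\delta=\{\zeta:a\,c^\top(x^\delta(\zeta)-x^*)\le B\}$$

has Gaussian measure at least $3/4$. By Gaussian concentration, with probability at least $1-e^{-z}$ there is a $\zeta\in\mathcal D_\delta$ with $\|Z-\zeta\|^2\le2z$.

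For any $x$, put $h=x-x^\delta(\zeta)$. Optimality of $x^\delta(\zeta)$ gives

$$\begin{aligned}\tfrac12\|Ah\|^2&\le Q_{\lambda''}(x;\vartheta+\zeta)-Q_{\lambda''}(x^\delta(\zeta);\vartheta+\zeta)+\tfrac\delta2\|x-x^*\|^2\\&\le Q_{\lambda'}(x;Y)-\inf Q_{\lambda'}(\cdot\,;Y)+\langle Z-\zeta,Ah\rangle-a\,c^\top h+\tfrac\delta2\|x-x^*\|^2 .\end{aligned}$$

Since $\langle Z-\zeta,Ah\rangle-\frac12\|Ah\|^2\le z$, we obtain (3.1) with $q_z$ replaced by $2B+2z+\delta\|x-x^*\|^2$. By Fatou's lemma, with probability at least $1-e^{-z}$ this holds for infinitely many $\delta\in\{1,\frac12,\frac13,\dots\}$. On that event (3.1) holds for all $x$. ∎

### 6.5. Proof of Theorem 1

Put $q=q_z$ and $w=\omega_+(\sqrt q,f)$. If $w=\infty$ there is nothing to prove. If $w=0$, convexity gives $Tg\le Tf$ on all of $\mathcal F$. Otherwise let $\lambda=q/w$.

Consider Model A. Since $Tg-Tf\le w\max(1,\|g-f\|/\sqrt q)$, the criterion $\frac12\|g-f\|^2-\lambda Tg$ is bounded below. A quadratic that is bounded below on a polyhedron attains its minimum (Frank and Wolfe (1956)). Let $f^*$ be a minimizer.

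Optimality gives $\|f^*-f\|^2\le\lambda(Tf^*-Tf)$. This forces $\|f^*-f\|\le\sqrt q$, so $Tf^*-Tf\le w$. Theorem 2 with $\lambda'=0$ now shows that, with probability at least $1-e^{-z}$,

$$Tg-Tf\le2w+\frac wq\Big\{\mathrm{RSS}(g)-\inf_{\mathcal F}\mathrm{RSS}\Big\}\qquad\text{for all }g\in\mathcal F. \tag{6.12}$$

This implies (2.1). The argument used only that $w$ is a positive upper bound for the modulus.

In Model B, only the values at the $n+p$ design and target points matter. By Richter's theorem (Schmüdgen (2017, Theorem 1.24)), finitely many convergent integrals can be reproduced by a nonnegative measure with finitely many atoms. Choose increasing finite sets of $s$ that contain such atoms for $f$, and whose kernel vectors are eventually dense among all the kernel vectors in $\mathbb R^{n+p}$.

Each set defines a submodel of type A with modulus at most $w$. By Fatou's lemma, with probability at least $1-e^{-z}$, the inequality in (6.12) holds on infinitely many of these submodels. It then holds on their union, and by continuity on $\mathcal F$.

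Replacing $T$ by $-T$ gives the other direction. Finally, $\omega(\sqrt{q_z},f)\le\sqrt{q_z/q_0}\,\omega(\sqrt{q_0},f)$. Integrating the tails and using (1.3) yields (2.2). ∎

### 6.6. Proof of Theorem 3

Put $q=q_z$ and $\lambda=q/w$. By symmetry assume $w=\omega_+(\sqrt q,f)$. As in Section 6.5, all tilted problems have minimizers. Theorem 1 gives $\hat\ell\le6w$ and $|T\hat f-Tf|\le3w$, except with probability $2e^{-z}$.

Let $f^*$ be a noiseless fit with tilt $\lambda$. Comparison with the functions defining $\omega_+$ gives $\lambda(Tf^*-Tf)\ge\lambda w-q/2$, so $Tf^*\ge Tf+w/2$.

Let $\hat f_\pm$ be noisy fits with tilts $\pm8\lambda$. Apply Theorem 2 to the pairs of tilts $(\lambda,8\lambda)$ and $(0,-8\lambda)$. Except with probability $2e^{-z}$,

$$T\hat f_+\ge Tf+w/2-w/7,\qquad T\hat f_-\le Tf+w/8.$$

So one of these fits, say $g$, satisfies $|Tg-T\hat f|\ge w/16$. Its optimality gives

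$$\mathrm{RSS}(g)-\mathrm{RSS}(\hat f)\le16\lambda|Tg-T\hat f|.$$

Move from $\hat f$ toward $g$ until $T$ has changed by $w/16$. By convexity, RSS has then increased by at most $q$. Thus $\hat\ell\ge w/16$, and the theorem follows. ∎

### 6.7. Proof of Proposition 1

Let $n=2m+1$. Take nonnegative coefficients $a_i,b_i$ for $1\le i\le2m$, and let $s$ be the sum of all of them. The observed means are $ms$ and $s+a_i-b_i$ for $i\le2m$. The target is $T=\sum_{i\le m}(a_i+b_i)$. All these linear forms have nonnegative coefficients, so they are the rows of a nonnegative kernel.

For any signs $\xi_i$, every parameter satisfies

$$\sum_{i\le m}\xi_i(a_i-b_i)\le T\le s-\sum_{i>m}\xi_i(a_i-b_i).$$

If $a_ib_i=0$ for all $i$, suitable signs make both inequalities equalities. At such a parameter, Cauchy–Schwarz gives $\omega(1,f)\le\sqrt m+2$, so $R(f)\le9m$.

We use the standard random sign construction (Ingster and Suslina (2003)). Let $\delta=m^{-1/4}/2$. Under the first prior, the pairs $(a_i,b_i)$ with $i\le m$ are independently $(\delta,0)$ or $(0,\delta)$ with equal probability, and the other pairs vanish. The second prior exchanges the two halves. Then $s=m\delta$ under both priors, while $T$ equals $m\delta$ under the first and $0$ under the second.

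Consider the Gaussian law with the same $s$ and with all $a_i-b_i=0$. Each mixture has chi-square divergence

$$\cosh^m(\delta^2)-1\le e^{1/32}-1$$

from this law. The two mixtures are therefore within $1/4$ in total variation. Every estimator consequently has risk at least $(m\delta)^2/C$ at some parameter in the two supports. Dividing by $9m$ completes the proof. ∎
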